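# Analysis priors that no small dictionary can replace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $\ell^1$ analysis prior equals a synthesis prior, in general one with exponentially many atoms. We ask whether a dictionary of moderate size can always match its performance, and prove that it cannot. Fix $a\ge1$ and $\varepsilon>0$. For large $N$ we construct an analysis operator on $\mathbb R^N$ with at most $N+N^{1/3}$ rows, together with a family of its principal signals, on which MAP-analysis denoising has mean squared error $O(\sigma^2\log N)$. Every dictionary with at most $N^a$ atoms has error at least $\sigma^2N^{1/3-\varepsilon}$ on almost all of these signals, even with oracle tuning. This holds for Gaussian noise of level $N^{-1}\le\sigma\le1$, a range that includes every fixed signal-to-noise ratio per sample. We also determine the worst-case size of the gap, up to logarithmic factors, as long as the resulting error lies between polylogarithmic and $N^{1/3-\varepsilon}$ in units of $\sigma^2$: the error of the best polynomial-size dictionary is the geometric mean of the analysis error bound and the signal energy. Finally, for noiseless recovery, we give a bank of three short filters that needs $O(\log N)$ measurements on a family of signals for most of which any dictionary with $M\ge N$ atoms needs at least $N/(4\log_2M)$.

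## 1. Introduction

Consider the estimation of a signal $x\in\mathbb R^N$ from
$$y=x+\sigma g,$$
where $g$ is a standard Gaussian vector. Two families of convex priors are commonly used for this task. Elad, Milanfar and Rubinstein [1] compared them and asked whether one can stand in for the other. We study this question when the substitute may be designed freely.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the size of a set, and $\log$ is the natural logarithm.

### 1.1. The analysis estimator

For $\Omega\in\mathbb R^{L\times N}$ put $f(x)=\|\Omega x\|_1$. With the regularization weight absorbed in $\Omega$, the MAP-analysis estimator is
$$\hat x_{\rm A}(y)=\operatorname*{argmin}_{x'}\ \tfrac12|y-x'|^2+\sigma f(x').$$
We measure its performance at $x$ by the *sensitivity*
$$\kappa_\Omega(x)=\mathbb E\operatorname{dist}^2(g,\partial f(x)).$$
By [2, theorem 1.1], $\kappa_\Omega(x)=\sup_{\sigma>0}\sigma^{-2}\,\mathbb E|\hat x_{\rm A}-x|^2$. A bound on the sensitivity is therefore a guarantee at all noise levels.

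Following [1], we call $x$ a *principal signal* if it is a local minimizer of $f$ on the sphere of radius $|x|$.

### 1.2. The synthesis estimator

For a dictionary $D=[d_1,\dots,d_M]$ and $\lambda>0$, the MAP-synthesis estimator is
$$\hat x_\lambda(y)=D\hat\gamma,\qquad \hat\gamma\in\operatorname*{argmin}_\gamma\ \tfrac12|y-D\gamma|^2+\lambda\|\gamma\|_1 .$$
We assume nothing about the lengths or the coherence of the atoms. Our lower bounds concern the *oracle risk*
$$\mathcal E_D(x,\sigma)=\mathbb E\inf_{\lambda>0}|\hat x_\lambda(y)-x|^2 ,$$
in which $\lambda$ may depend on both the signal and the noise. The synthetic experiments of [1] were tuned in this way.

### 1.3. Analysis versus synthesis

The two estimators coincide when $\Omega$ is square and invertible and $D=\Omega^{-1}$. For $L>N$, the vertices of the analysis polytope still form an equivalent dictionary, but there may be exponentially many of them [1, theorem 4]. The experiments in [1] favoured analysis for several pairs $D=\Omega^{+}$. Its authors argued that no dictionary of reasonable size could accommodate all the principal signals of an analysis prior.

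Counting vertices does not prove this. A small dictionary serves exponentially many signals through sparse combinations of its atoms, and it can do so without its polytope resembling the analysis polytope.

Later work developed the cosparse model and counted its subspaces [3], and derived recovery guarantees and sampling rates for a given operator or dictionary [4–6]. It also showed that cosparse signals of low dimension may be hard for every estimator [7], and studied conversion and approximation of priors [8, 9]. The description of $\ell^1$-synthesis as analysis with an optimized dual frame has been read as evidence that synthesis is the more thorough method [10]. Kelner *et al* [11] proved a lower bound against all analysis operators, for sparse regression with correlated designs. We know of no earlier statistical lower bound against all dictionaries of polynomial size on signals that a small analysis operator handles well.

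### 1.4. This paper's contribution

Our main result, theorem 2, is such a lower bound. For $C\log N\le\kappa\le m\le N^{1/3-\varepsilon}$, it gives a barely overcomplete operator with sensitivity at most $\kappa$ on a family of principal signals. On most of them, every dictionary with at most $M$ atoms, $N\le M\le2^{c\kappa}$, has oracle risk at least of order $\sigma^2m/\log^2M$, less a logarithmic term, for $\sigma\le1$.

Theorem 1 is an upper bound valid for every operator. Together the two results determine the worst-case cost of replacing analysis by synthesis, up to logarithms and in an explicit range of parameters (corollary 1).

Theorem 3 gives a nearly maximal gap for a translation-invariant prior, but only for exact recovery. The operators in theorems 2 and 3 are built for the purpose, and we make no claim about natural images.

Section 2 proves the upper bound. Section 3 proves the main theorem and draws its consequences. Section 4 treats the filter bank, and section 5 concludes. Three technical proofs are placed in the appendices.

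## 2. What a dictionary can always achieve

We use the following standard Gaussian facts.

- **(G1)** For a square-integrable scalar function $\phi$, $|\mathbb E[g\phi(g)]|^2\le\operatorname{Var}\phi(g)$. This is Bessel's inequality.
- **(G2)** A 1-Lipschitz function of $g$ has variance at most 1. The maximum of $n$ centred 1-Lipschitz functions has expectation at most $\sqrt{2\log n}$.
- **(G3)** For $\theta\ge0$, $\mathbb E(|g_1|-\theta)_+^2\le e^{-\theta^2/2}$.

We also use two facts about the synthesis estimator [12, lemma 3 and theorem 2].

- **(L1)** The residual $y-\hat x_\lambda(y)$ is the projection of $y$ onto $\lambda Q$, where $Q=\{v:\|D^Tv\|_\infty\le1\}$. The estimate and the residual are both 1-Lipschitz in $y$, and $\langle y-\hat x_\lambda,\hat x_\lambda\rangle=\lambda\|\hat\gamma\|_1$.
- **(L2)** For fixed $\lambda$ and $\sigma=1$, $\mathbb E\langle g,\hat x_\lambda\rangle$ equals the expected rank of the atoms in the support of $\hat\gamma$, for any choice of solution.

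**Theorem 1** (simulation with a square-root loss). *For every $\Omega\in\mathbb R^{L\times N}$ and $\kappa\ge1$ there is a dictionary with at most $L+4\kappa$ atoms with the following property. For all $\sigma>0$ and all $x$ with $\kappa_\Omega(x)\le\kappa$, the choice $\lambda=\sigma$ gives*
$$\mathbb E|\hat x_\sigma-x|^2\le17\kappa\sigma^2+8\sigma|x|\sqrt{\kappa\log(3NL)} .$$

The proof combines a factorization in the spirit of Pietsch's extension theorem [13] with the usual slow-rate bound for the Lasso [14].

**Proof.** By scaling, take $\sigma=1$. We may assume that some $x$ has $\kappa_\Omega(x)\le\kappa$. For any such $x$, let $v(g)$ be the point of $\partial f(x)$ nearest to $g$. Since $\langle v(g),x\rangle=f(x)$,
$$f(x)=\mathbb E\langle v(g)-g,x\rangle\le|x|\sqrt\kappa. \tag{1}$$

The zonotope $Z=\Omega^T[-1,1]^L$ contains $\partial f(x)$. Write $g=\Omega^Ts(g)+e(g)$, where $\Omega^Ts(g)$ is the projection of $g$ onto $Z$ and $s(g)\in[-1,1]^L$ has least norm. Then $\mathbb E|e|^2\le\kappa$, and
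$$I=\mathbb E[gg^T]=B\Omega+J,\qquad B=\mathbb E[gs^T],\quad J=\mathbb E[ge^T].$$
By (G1), the columns of $B$ have norm at most 1 and $\|J\|_F^2\le\kappa$. The map $e$ is the gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,Z)$. Gaussian integration by parts therefore shows that $J$ is symmetric and positive semidefinite.

Let $W$ be the span of the eigenvectors of $J$ with eigenvalue above $1/2$, so that $\dim W\le4\kappa$. Let $\Pi$ be the projection onto $W^\perp$. Inverting $I-J$ on $W^\perp$ gives $\Pi=D_0\Omega$, where the $L$ columns of $D_0$ lie in $W^\perp$ and have norm at most 2.

Put $\Lambda=4\sqrt{\log(3NL)}$. The dictionary consists of the columns of $D_0/\Lambda$ and an orthonormal basis of $W$. The estimation problem then separates over $W$ and $W^\perp$. On $W$ it is soft thresholding at level 1, with risk at most $4\dim W\le16\kappa$.

On $W^\perp$ the signal is $D_0\Omega x$. If the estimate is $D_0\gamma$ and its error is $h$, the optimality conditions give
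$$|h|^2\le\langle g,h\rangle+\Lambda f(x)-\Lambda\|\gamma\|_1.$$
When $\|D_0^Tg\|_\infty\le\Lambda$, this yields $|h|^2\le2\Lambda f(x)$. In every case it yields $|h|^2\le|g|^2+2\Lambda f(x)$. The event $\|D_0^Tg\|_\infty>\Lambda$ has probability at most $2Le^{-\Lambda^2/8}$, and $\mathbb E|g|^4\le3N^2$. By Cauchy–Schwarz, $\mathbb E|h|^2\le1+2\Lambda f(x)$. Now apply (1). $\square$

## 3. The overcomplete gap

The second term in theorem 1 grows with the signal-to-noise ratio. We now show that no dictionary of moderate size avoids it.

**Theorem 2** (analysis against all dictionaries). *For every $\varepsilon\in(0,1/3)$ there are $c,C>0$ with the following property. Let $N\ge C$, $m$ and $\kappa$ be integers with*
$$C\log N\le\kappa\le m\le N^{1/3-\varepsilon}.$$
*There are an operator $\Omega$ of full column rank with at most $N+N^{1/3}$ rows, and a set $\mathcal X$ of at least $2^{c\kappa}$ of its principal signals, all of the same norm*
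$$R\le C\,m\,\kappa^{-1/2}\log^{3/2}N,$$
*such that:*

*(a) $\kappa_\Omega(x)\le\kappa$ for every $x\in\mathcal X$.*

*(b) Let $N\le M\le2^{c\kappa}$, let $D$ be any dictionary with at most $M$ atoms, and let $0<\sigma\le1$. Then all but a fraction $1/M$ of the signals $x\in\mathcal X$ satisfy*
$$\mathcal E_D(x,\sigma)\ge\sigma^2\Big(\frac{c\,m}{\log^2M}-C\log\frac N\sigma\Big).$$

Each signal will consist of $k\approx\kappa$ bits stored at large amplitude, and $m$ unit spikes whose positions are functions of the bits. The analysis prior ties the spikes to the bits, and so pays only for the bits. An atom, by contrast, can account for only $O(\log M)$ spikes of a typical signal. The difficulty is that arbitrary atoms may cancel one another. We control such cancellation through the optimality conditions of the synthesis estimator.

In this section, constants depend only on $\varepsilon$, and $N$ is sufficiently large.

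### 3.1. The operator and its signals

Fix an integer $H\ge\max\{3,4/(3\varepsilon)\}$ and set
$$t=\Big\lfloor\frac{2\log_2N}{3H}\Big\rfloor,\qquad d=Ht,\qquad n=\Big\lfloor\frac{\kappa}{19d}\Big\rfloor,\qquad k=dn.$$
Taking $C$ large ensures that $n\ge2^{4H+1}$, and then $\kappa/38\le k\le\kappa/19$. Replace $m$ by the largest multiple of $n$ not exceeding it. This loses at most a factor 2 and leaves $k\le m$. For large $N$,
$$2^{d-2t}\ge m^2,\qquad 2k+m2^d\le N. \tag{2}$$
Put $\Delta=m/n$ and $p_0=\lfloor n/2^{4H+1}\rfloor$.

We need a system of overlapping windows on $k$ bits. It is a lossless expander, used here in the manner of a Nisan–Wigderson design [15].

**Claim 1** (windows). *There are $d$-element sets $T_1,\dots,T_m\subset[k]$ with two properties. Each $i\in[k]$ lies in exactly $\Delta$ of them. Every nonempty $F\subset[m]$ with $|F|\le p_0$ contains an index $j$ such that at most $t$ elements of $T_j$ lie in the other windows indexed by $F$.*

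The proof is in appendix A.

The coordinates of $\mathbb R^N$ are divided as follows.

- There are $2k$ coordinates $z_{i,b}$, for $i\in[k]$ and $b\in\{0,1\}$.
- There are $m2^d$ coordinates $w_{j,a}$, for $j\in[m]$ and $a\in\{0,1\}^{T_j}$.
- The remaining coordinates are padding, and we count them as part of $w$.

Put
$$\theta=\sqrt{2\log N},\qquad\tau=(d+1)\theta,\qquad\rho=\theta\Delta.$$
For $u\in\{0,1\}^k$, the signal $x^u$ has $z_{i,u_i}=\rho$ for all $i$, has $w_{j,u|T_j}=1$ for all $j$, and is zero elsewhere. Let $\mathcal X$ be the set of these $2^k$ signals. Their common norm satisfies
$$R^2=\rho^2k+m\le2\theta^2d^2m^2/k .$$
This gives the bound on $R$ in the theorem. Since $\kappa\ge C\log N$, it also gives
$$R\le Cm\log N. \tag{3}$$

The operator $\Omega$ has one row for each absolute value in
$$
\begin{aligned}
f(z,w)={}&2\|z\|_1+\tau\|w\|_1+2\theta\sum_{j}\sum_{i\in T_j}\sum_{b}\Big|\sum_{a:\,a_i=b}w_{j,a}-\frac{z_{i,b}}{\rho}\Big|\\
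&+\sum_{i<k}|z_{i,0}+z_{i,1}-z_{i+1,0}-z_{i+1,1}|.
\end{aligned}\tag{4}
$$
It has full column rank and $N+2dm+k-1\le N+N^{1/3}$ rows. The last two sums vanish on $\mathcal X$. The triple sum penalizes the consistency constraints of the local marginal polytope of a graphical model [16].

### 3.2. The behaviour of MAP-analysis

**Claim 2** (low sensitivity and principality). *Every $x^u$ satisfies $\kappa_\Omega(x^u)\le19k\le\kappa$ and is a principal signal.*

**Proof.** Give the last sum in (4) zero multipliers. Then $\partial f(x^u)$ contains every vector $v$ of the form
$$v_{j,a}=\zeta_{j,a}+\sum_{i\in T_j}\eta_{j,i,a_i},\qquad v_{i,b}=\xi_{i,b}-\frac1\rho\sum_{j:\,i\in T_j}\eta_{j,i,b},$$
where $|\eta|\le2\theta$, $|\zeta|\le\tau$ and $|\xi|\le2$, with $\zeta=\tau$ and $\xi=2$ on the support of $x^u$. On the padding, $v$ may take any values in $[-\tau,\tau]$.

We show that any target $\phi$ on the $w$-coordinates with $\|\phi\|_\infty\le\theta$ can be matched exactly. In window $j$, write $a^*=u|T_j$ and set
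$$\eta_{j,i,u_i}=\frac{\phi_{j,a^*}-\tau}{d},\qquad\eta_{j,i,1-u_i}=\eta_{j,i,u_i}+2\theta,$$
$$\zeta_{j,a}=\phi_{j,a}-\phi_{j,a^*}+\tau-2\theta\,\mathrm{ham}(a,a^*),$$
where $\mathrm{ham}$ is the Hamming distance. Then $v_{j,a}=\phi_{j,a}$ and $\zeta_{j,a^*}=\tau$. Since $d\ge3$, we have $|\eta|<2\theta$. For $a\ne a^*$, the bounds $1\le\mathrm{ham}(a,a^*)\le d$ give $|\zeta_{j,a}|\le\tau$, with strict inequality if $\|\phi\|_\infty<\theta$.

Each bit lies in $\Delta=\rho/\theta$ windows, so $\rho^{-1}|\sum_j\eta_{j,i,b}|<2$. We can therefore choose $|\xi_{i,1-u_i}|<2$ so that $v_{i,1-u_i}=0$. We also have $|v_{i,u_i}|\le4$.

Now let $\phi$ be the $w$-part of $g$, clipped to $[-\theta,\theta]$. By (G3), the $w$-coordinates contribute at most 1 to $\mathbb E|g-v|^2$. The $z$-part of $v$ is independent of the $z$-part of $g$, so the $z$-coordinates contribute at most $2k+16k$. This proves the sensitivity bound.

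For principality, write $x=x^u$ and $\alpha=f(x)/R^2$. We have $f(x)=2\rho k+\tau m\le4\rho k$, so $\alpha\le4/\rho<\theta$. Take $\phi$ to be the $w$-part of $\alpha x$. The resulting value $v_{i,u_i}$ is the same for all $i$. The identity $\langle v,x\rangle=f(x)=\alpha R^2$ forces this value to be $\alpha\rho$. Hence $v=\alpha x$.

Every row that vanishes at $x$ has received a multiplier strictly inside its range, and the common kernel of these rows is $\mathbb Rx$. So for some $c'>0$ and all $x'$,
$$f(x')\ge\alpha\langle x,x'\rangle+c'\operatorname{dist}(x',\mathbb Rx).$$
For $x'$ near $x$ on the sphere of radius $R$, the right-hand side is at least $f(x)-\frac\alpha2|x'-x|^2+\frac{c'}2|x'-x|$. Thus $x$ is a strict local minimizer on the sphere. $\square$

### 3.3. The behaviour of MAP-synthesis

We first show that a fixed vector is small on the spikes of a typical signal, once a few of them are set aside. For $\beta\in\mathbb R^N$, consider the $m$ numbers $X_j=\beta_{j,u|T_j}^2$. Call $u$ *$p$-good for $\beta$* if, after the $p$ largest of them are deleted, the rest sum to at most $m^{-2}$.

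**Claim 3** (an atom accounts for few spikes). *Let $|\beta|\le1$ and $1\le p\le p_0$. A uniformly random $u$ is $p$-good for $\beta$ with probability at least $1-2^{-tp}$.*

The proof uses the symmetric-polynomial method of [17]. The split into a few large coordinates and a negligible remainder is reminiscent of [18].

**Proof.** Let $\beta^{(j)}$ be the block $(\beta_{j,a})_a$. Take $F\subset[m]$ with $|F|=p$. By claim 1, some $j\in F$ has at least $d-t$ bits that belong to no other window of $F$. Conditionally on all the other bits, the other $X_{j'}$, $j'\in F$, are fixed, and $X_j$ has mean at most $2^{-(d-t)}|\beta^{(j)}|^2$. Removing $j$ and repeating gives
$$\mathbb E\prod_{j\in F}X_j\le2^{-(d-t)p}\prod_{j\in F}|\beta^{(j)}|^2 .$$

Let $Y$ be the sum that remains after the $p$ largest terms are deleted. Whichever $p-1$ or fewer indices are removed, the remaining terms sum to at least $Y$. Therefore
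$$Y^p\le\sum_{j_1,\dots,j_p\ \text{distinct}}X_{j_1}\cdots X_{j_p},\qquad\text{and so}\qquad\mathbb EY^p\le2^{-(d-t)p}.$$
By Markov's inequality, $Y>2^{-(d-2t)}$ has probability at most $2^{-tp}$. By (2), $2^{-(d-2t)}\le m^{-2}$. $\square$

The next two lemmas hold for every dictionary and every signal, with $\sigma=1$. We always choose $\hat\gamma$ so that its support $S$ indexes linearly independent atoms. This is possible by taking a basic solution of $\min\{\|\gamma\|_1:D\gamma=\hat x_\lambda\}$.

**Lemma 1** (low risk forces a short representation). *Let $M\ge2$ and fix $\lambda$. Suppose that $\mathbb E|\hat x_\lambda-x|^2\le r^2$, where $r\ge1$. Then $\nu=\mathbb E|S|$ satisfies*
$$\nu\le8r^2\log(2M),\qquad\mathbb E\,\lambda\|\hat\gamma\|_1\le\nu+r|x|.$$

The proof is in appendix B.

**Lemma 2** (oracle tuning gains little). *For every $x$ there is a deterministic $\lambda>0$ with*
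$$\big(\mathbb E|\hat x_\lambda-x|^2\big)^{1/2}\le\mathcal E_D(x,1)^{1/2}+2+\sqrt{2\log(|x|^2+N+1)} .$$

The proof is in appendix C.

**Proof of theorem 2.** Only (b) remains. Adding zero atoms if necessary, assume that $D$ has exactly $M$ atoms. Put $A=1/\sigma\ge1$, so that $\mathcal E_D(x,\sigma)=\sigma^2\mathcal E_D(Ax,1)$. We work at unit noise level with the signals $Ax^u$.

Suppose that $U\subset\{0,1\}^k$ has density greater than $1/M$, that $r\ge1$, and that each $u\in U$ has a weight $\lambda_u$ with
$$\mathbb E|\hat x_{\lambda_u}(Ax^u+g)-Ax^u|^2\le r^2.$$
We shall prove that
$$r^2\ge c_1m/\log^2M. \tag{5}$$
We may assume that $r^2\le m$.

*Step 1: a linear map that shortens all atoms.* Choose $u_0\in U$ with the smallest weight, and call that weight $\lambda_0$. Let $h_0(g)$ be the estimation error at $Ax^{u_0}$, and let $v_0=g-h_0$ be the residual. Define
$$J=\mathbb E[gh_0^T],\qquad K=I-J=\mathbb E[gv_0^T].$$
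By (G1), $\|J\|_F\le r$. For any vector $a$ we have $Ka=\mathbb E[g\langle v_0,a\rangle]$. By (L1), $|\langle v_0,d_i\rangle|\le\lambda_0$ and $v_0$ is 1-Lipschitz. So (G1) and (G2) give
$$|Kd_i|\le\lambda_0\quad(1\le i\le M),\qquad\|K\|_{\rm op}\le1.$$

Put $\beta_i=Kd_i/\lambda_0$ for $1\le i\le M$. Let $\beta_0$ be the vector of the Euclidean norms of the rows of $J$, divided by $r$. These $M+1$ vectors all have norm at most 1.

*Step 2: a signal that is good for all of them.* Let $p=\lceil3\log_2M/t\rceil$. We have $tp_0\ge k/(H2^{4H+2})$, so $p\le p_0$ when the constant $c$ in $M\le2^{c\kappa}$ is small enough. By claim 3, the fraction of $u$ that fail to be $p$-good for some $\beta_i$ is at most $(M+1)M^{-3}\le1/M$. Fix $u\in U$ that is $p$-good for all of $\beta_0,\dots,\beta_M$.

*Step 3: the spikes that no active atom accounts for.* Let $x=Ax^u$ and $\lambda=\lambda_u\ge\lambda_0$. Write $\hat x_\lambda(x+g)=D\hat\gamma=x+h$, with support $S$. Since $K+J=I$,
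$$x=\lambda_0\sum_{i\in S}\hat\gamma_i\beta_i+Jx-Kh. \tag{6}$$
In absolute value, each coordinate of $Jx$ is at most $rAR$ times the corresponding coordinate of $\beta_0$.

From the $m$ spike positions of $x^u$, remove the $p$ positions deleted for each $\beta_i$ with $i\in S\cup\{0\}$. At least $m-p(|S|+1)$ positions remain. On them $x$ equals $A$, and each of these $\beta_i$ has norm at most $1/m$. Restricting (6) to these positions gives
$$A\Big(\sqrt m-\sqrt{p(|S|+1)}\Big)\le\frac{\lambda\|\hat\gamma\|_1+rAR}{m}+|h|.$$
Take expectations, use Jensen's inequality and lemma 1, and divide by $A\ge1$:
$$\sqrt m\le\sqrt{p(\nu+1)}+\frac\nu m+\frac{2rR}m+r .$$
Here $p\le C\log M$, $\nu\le8r^2\log(2M)$ and $r\le m$. Also $R/m\le C\log M$, by (3) and $M\ge N$. Each term on the right is thus at most $Cr\log M$, which proves (5).

*Step 4: oracle tuning.* Suppose that $\mathcal E_D(Ax^u,1)<B$ on a set of $u$ of density greater than $1/M$. By lemma 2 and (3), the hypothesis above holds on this set with $r^2=2B+C\log(N/\sigma)$. Then (5) gives $2B\ge c_1m/\log^2M-C\log(N/\sigma)$. This proves (b). $\square$

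### 3.4. Consequences of the gap

#### 3.4.1. Polynomial and subexponential dictionaries

Take $m=\lfloor N^{1/3-\varepsilon}\rfloor$ and $N^{-1}\le\sigma\le1$, with $\varepsilon$ small.

- Given $a\ge1$, let $\kappa$ be a large multiple of $a\log N$. Analysis has error $O(\sigma^2\log N)$. Every dictionary with at most $N^a$ atoms has oracle risk at least $\sigma^2N^{1/3-2\varepsilon}$ on almost all of $\mathcal X$.
- Let $\kappa=\lceil N^\varepsilon\rceil$. Analysis has error $O(\sigma^2N^\varepsilon)$. Every dictionary with at most $2^{cN^\varepsilon}$ atoms has oracle risk at least $c\,\sigma^2N^{1/3-3\varepsilon}$ on almost all of $\mathcal X$.

In both cases $1\le R^2\le N^{2/3}$. The allowed range of $\sigma$ therefore contains, for large $N$, every fixed value of the per-sample signal-to-noise ratio $R^2/(N\sigma^2)$.

#### 3.4.2. The worst-case cost of synthesis

Define
$$\mathcal P(N,M,\kappa,R)=\sup_\Omega\ \inf_D\ \sup\big\{\mathcal E_D(x,1):|x|\le R,\ \kappa_\Omega(x)\le\kappa\big\},$$
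where $\Omega$ has at most $2N$ rows and $D$ has at most $M$ atoms. The dictionary is chosen with full knowledge of the operator.

**Corollary 1** (the square-root law). *For $\varepsilon\in(0,1/3)$ there are $c,C>0$ such that the following holds. Let $N\ge C$, let $\kappa\ge C\log N$ be an integer, and suppose that*
$$C\kappa\log^3N\le R^2,\qquad R\sqrt\kappa\le N^{1/3-\varepsilon},\qquad 3N\le M\le2^{c\kappa}.$$
*Then*
$$\frac{c\,R\sqrt\kappa}{\log^{7/2}M}-C\log N\ \le\ \mathcal P(N,M,\kappa,R)\ \le\ C\,R\sqrt{\kappa\log N}.$$

**Proof.** The upper bound is theorem 1, since $L+4\kappa\le3N$ and $\kappa\le R\sqrt\kappa$. For the lower bound, apply theorem 2 with $m=\lfloor R\sqrt\kappa/(C'\log^{3/2}N)\rfloor$, where $C'\ge1$ is its constant. The hypotheses give $\kappa\le m\le N^{1/3-\varepsilon}$, and the signals have norm at most $R$. $\square$

The zero estimator has error at most $R^2$, and analysis has error at most $\kappa$. In the stated range, and up to logarithms, the best polynomial-size dictionary attains their geometric mean in the worst case. Measured in decibels, it keeps half of the improvement that analysis guarantees.

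#### 3.4.3. Statistical dimension and the size threshold

For $x\ne0$ in the span of $D$, let $\delta_D(x)$ be the statistical dimension of the descent cone of the synthesis norm at $x$. This quantity governs exact recovery from Gaussian measurements [19, 20].

Projection of $y$ onto the synthesis ball through $x$ has risk at most $\sigma^2\delta_D(x)$ [2, theorem 3.1]. That projection lies in the closure of the path $\{\hat x_\lambda(y)\}$. Hence $\delta_D(x)\ge\mathcal E_D(x,1)$, and theorem 2(b) also bounds $\delta_D$ from below. The corresponding statistical dimension for analysis is at most $\kappa$.

The restriction $M\le2^{c\kappa}$ is optimal up to the value of $c$. Indeed, use the $2^k\le2^\kappa$ signals themselves as atoms. They share one value of $f$, so at each of them the synthesis descent cone is contained in the analysis descent cone. The oracle risk is then at most $\kappa\sigma^2$.

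#### 3.4.4. Tight frames

The gap also occurs for tight frames with polynomially many rows. Stack $\ell=\lceil N\|\Omega\|_{\rm op}^2\rceil$ copies of $\Omega/\ell$, and append the matrix $(I/N-\Omega^T\Omega/\ell)^{1/2}$. The result has frame operator $I/N$. The added term has subgradients of norm at most 1, so the sensitivity on $\mathcal X$ is at most $(\sqrt\kappa+1)^2$. Part (b) does not involve the operator and is unchanged.

## 4. A translation-invariant example

For exact recovery, a much larger gap appears with three short filters. With indices taken modulo $N$, define the predictors
$$(P_1x)_l=\frac{x_{l-2}}{100}-\frac{x_{l-1}}{20},\qquad(P_2x)_l=\frac{x_{l-1}}4-\frac{x_{l-2}}{100},$$
and the prior
$$f(x)=\tfrac32\theta\,\big(\|x\|_1+\|x-P_1x\|_1+\|x-P_2x\|_1\big),\qquad\theta=\sqrt{2\log N}.$$

**Theorem 3** (three filters, exact recovery). *For $N\ge8$ there is a set $\mathcal X$ of $2^{N-2}$ signals such that:*

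*(a) Every $x\in\mathcal X$ has sensitivity at most $3+100\log N$.*

*(b) For every dictionary with $M\ge N$ atoms, at most $2^{N/2}$ of these signals are linear combinations of $N/(4\log_2M)$ or fewer atoms.*

The signals are orbits of a tent map, the device used for depth separation of neural networks in [21].

**Proof.** Let $x_1=1$ and $x_2\in(1/20,1/10)$, and set
$$x_l=\min\{(P_1x)_l,(P_2x)_l\}\qquad(3\le l\le N).$$
In terms of the ratios $\varrho_l=x_{l-1}/(20x_l)$,
$$(P_1x)_{l+1}=\frac{x_l}{20}(4\varrho_l-1),\qquad(P_2x)_{l+1}=\frac{x_l}{20}(5-4\varrho_l).$$
Hence $\varrho_{l+1}=1/\min\{4\varrho_l-1,\,5-4\varrho_l\}$. This map sends each of the intervals $(1/2,3/4)$ and $(3/4,1)$ bijectively onto $(1/2,1)$. So all $2^{N-2}$ strict sign patterns of $((P_1-P_2)x)_l$, $3\le l\le N$, occur, with all samples positive. Choose one signal for each pattern.

(a) At a position $l\ge3$, the three filter outputs are positive, zero and negative, in some order. Their multipliers are $+1$, a free value $\xi_l\in[-1,1]$, and $-1$. Fix any admissible multipliers at positions 1 and 2.

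For $l\ge3$, the resulting subgradient has $v_l=\frac32\theta(\xi_l+\omega_l)$. Here $\omega_l$ depends only on the multipliers at positions $l+1$ and $l+2$, and
$$|\omega_l|\le\tfrac1{20}+\tfrac14+\tfrac2{100}<\tfrac13.$$
Solving for $\xi_N,\xi_{N-1},\dots,\xi_3$ in turn, we can make each $v_l$ equal to $g_l$ clipped to $[-\theta,\theta]$. The coordinates $v_1,v_2$ are at most $5\theta$ in absolute value and do not depend on $g_1,g_2$. By (G3),
$$\mathbb E|g-v|^2\le1+2(1+25\theta^2)=3+100\log N.$$

(b) Let $s=\lfloor N/(4\log_2M)\rfloor$. The combinations of at most $s$ atoms lie in at most $M^s$ subspaces of dimension at most $s$. On each subspace, $N-2$ linear forms have at most $\sum_{i\le s}\binom{N-2}{i}\le N^s$ strict sign patterns. These subspaces therefore contain at most $(MN)^s\le2^{N/2}$ signals of $\mathcal X$. $\square$

By (a) and [19], minimizing $f$ recovers each of these signals with high probability from $O(\log N)$ noiseless Gaussian measurements.

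On the synthesis side, basis pursuit with $n$ linear measurements always has a solution with at most $n$ nonzero coefficients. For all but $2^{N/2}$ of the signals, recovery as the unique output thus requires $n>N/(4\log_2M)$, whatever the measurement matrix. Part (b) also limits exact $\ell^0$ representations.

These signals decay geometrically, so the gap in theorem 3 is a high-precision phenomenon. The gap in theorem 2 is present at ordinary noise levels.

## 5. Conclusions: analysis versus synthesis at moderate size

The inclusion of analysis priors among synthesis priors, established in [1], has no counterpart at polynomial size, even if one asks only for comparable estimation error. Adding $N^{1/3}$ rows to a diagonal operator can produce a prior that outperforms every dictionary of a prescribed polynomial size by a polynomial factor, on most of a family of its principal signals. In the range of corollary 1, the worst-case loss is a square root, up to logarithms.

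Two questions remain open. First, we do not know whether the square-root law is sharp beyond $R\sqrt\kappa\approx N^{1/3}$. Going further seems to require control of stronger cancellations among atoms, which resembles the problem of lower bounds for linear data structures [22]. Second, we have not shown that the mechanism of theorem 2 is the one at work in the image experiments of [1].

## Appendix A. The system of windows

**Proof of claim 1.** Identify $[k]$ with $[d]\times[n]$. Choose independent maps $\pi_1,\dots,\pi_d:[m]\to[n]$, each uniform among the maps whose fibres all have size $\Delta$. Put $T_j=\{(l,\pi_l(j)):l\in[d]\}$. Every bit then lies in exactly $\Delta$ windows.

Fix $F$ with $|F|=s\le p_0$, and reveal the values $\pi_l(j)$, $j\in F$, one at a time. Call $(j,l)$ a *repeat* if $\pi_l(j)$ equals a previously revealed value of $\pi_l$. Given the past, a repeat has probability at most
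$$\frac{p_0\Delta}{m-p_0}\le\frac{2p_0}n\le2^{-4H}.$$

If $F$ violates the claim, more than $st$ of its $sd$ window–bit incidences involve a shared bit. A bit with $a\ge2$ incidences produces $a-1\ge a/2$ repeats. There are thus at least $st/2$ repeats, an event of probability at most $2^{sd}\,2^{-2Hst}=2^{-sd}$.

By (2), $2^d\ge4m$. The probability that some $F$ violates the claim is therefore at most $\sum_{s\ge1}(m2^{-d})^s\le1/3$. $\square$

## Appendix B. Sparsity and coefficient size

**Proof of lemma 1.** Let $h=\hat x_\lambda-x$. By (L2), $\nu=\mathbb E\langle g,h\rangle$.

For $S'\subset[M]$, let $\Pi_{S'}$ be the projection onto the span of $x$ and the atoms indexed by $S'$. Then $\mathbb E\exp(|\Pi_{S'}g|^2/4)\le2^{(|S'|+1)/2}$. Bounding the term for the random support $S$ by the sum over all $S'$ gives
$$\mathbb E\exp\Big(\tfrac14|\Pi_Sg|^2-|S|\log(2M)\Big)\le\sqrt2\Big(1+\frac1{\sqrt2M}\Big)^M<3 .$$
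By Jensen's inequality, $\mathbb E|\Pi_Sg|^2\le4\nu\log(2M)+5$.

Since $h$ lies in the range of $\Pi_S$, Cauchy–Schwarz gives
$$\nu^2\le r^2\big(4\nu\log(2M)+5\big).$$
If $\nu\ge1$, it follows that $\nu\le r^2(4\log(2M)+5)\le8r^2\log(2M)$. If $\nu<1$, this bound is immediate.

Finally, by (L1),
$$\mathbb E\,\lambda\|\hat\gamma\|_1=\mathbb E\langle g-h,x+h\rangle=\nu-\mathbb E\langle h,x\rangle-\mathbb E|h|^2\le\nu+r|x|.\qquad\square$$

## Appendix C. Oracle tuning

**Proof of lemma 2.** For $\lambda\le\mu$ we have $\lambda Q\subset\mu Q$. By (L1) and the obtuse-angle property of the projection onto $\mu Q$,
$$|\hat x_\lambda-\hat x_\mu|^2\le|\hat x_\lambda|^2-|\hat x_\mu|^2 . \tag{7}$$
In particular, $|\hat x_\lambda|$ is nonincreasing in $\lambda$. It is also at most $|y|$.

Partition $(0,\infty)$ into intervals $I_a$ according to the integer part of $\mathbb E|\hat x_\lambda|^2$. At most $|x|^2+N+1$ of these intervals are nonempty. Pick $\lambda_a\in I_a$ in each of them. By (7) and monotone convergence,
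$$\mathbb E\sup_{\lambda\in I_a}|\hat x_\lambda-\hat x_{\lambda_a}|^2\le\mathbb E\Big[\sup_{\lambda\in I_a}|\hat x_\lambda|^2-\inf_{\lambda\in I_a}|\hat x_\lambda|^2\Big]\le1.$$

The function $\Phi_a(g)=\inf_{\lambda\in I_a}|\hat x_\lambda(x+g)-x|$ is 1-Lipschitz. By the triangle inequality and (G2),
$$\big(\mathbb E|\hat x_{\lambda_a}-x|^2\big)^{1/2}\le(\mathbb E\Phi_a^2)^{1/2}+1\le\mathbb E\Phi_a+2 .$$
Using (G2) again,
$$\min_a\mathbb E\Phi_a\le\mathbb E\min_a\Phi_a+\sqrt{2\log(|x|^2+N+1)} .$$
Since $\mathbb E\min_a\Phi_a\le\mathcal E_D(x,1)^{1/2}$, the weight $\lambda_a$ for the minimizing index has the required property. $\square$

## References

[1] Elad M, Milanfar P and Rubinstein R 2007 Analysis versus synthesis in signal priors *Inverse Problems* **23** 947–68

[2] Oymak S and Hassibi B 2013 Sharp MSE bounds for proximal denoising, arXiv:1305.2714

[3] Nam S, Davies M E, Elad M and Gribonval R 2013 The cosparse analysis model and algorithms *Appl. Comput. Harmon. Anal.* **34** 30–56

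[4] Candès E J, Eldar Y C, Needell D and Randall P 2011 Compressed sensing with coherent and redundant dictionaries *Appl. Comput. Harmon. Anal.* **31** 59–73

[5] Genzel M, Kutyniok G and März M 2017 $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?, arXiv:1710.04952

[6] März M, Boyer C, Kahn J and Weiss P 2020 Sampling rates for $\ell^1$-synthesis, arXiv:2004.07175

[7] Giryes R, Plan Y and Vershynin R 2014 On the effective measure of dimension in the analysis cosparse model, arXiv:1410.0989

[8] Ortelli F and van de Geer S 2019 Synthesis and analysis in total variation regularization, arXiv:1901.06418

[9] Unser M and Ducotterd S 2025 Universal architectures for the learning of polyhedral norms and convex regularizers, arXiv:2503.19190

[10] Chen X, Wang H and Wang R 2013 A null space analysis of the $\ell_1$-synthesis method in dictionary-based compressed sensing, arXiv:1306.6399

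[11] Kelner J A, Koehler F, Meka R and Rohatgi D 2021 On the power of preconditioning in sparse linear regression, arXiv:2106.09207

[12] Tibshirani R J and Taylor J 2012 Degrees of freedom in lasso problems *Ann. Stat.* **40** 1198–232

[13] Pietsch A 1967 Absolut $p$-summierende Abbildungen in normierten Räumen *Studia Math.* **28** 333–53

[14] Massart P and Meynet C 2011 The Lasso as an $\ell_1$-ball model selection procedure *Electron. J. Stat.* **5** 669–87

[15] Nisan N and Wigderson A 1994 Hardness vs randomness *J. Comput. Syst. Sci.* **49** 149–67

[16] Wainwright M J and Jordan M I 2008 Graphical models, exponential families, and variational inference *Found. Trends Mach. Learn.* **1** 1–305

[17] Schmidt J P, Siegel A and Srinivasan A 1995 Chernoff–Hoeffding bounds for applications with limited independence *SIAM J. Discrete Math.* **8** 223–50

[18] Chan S O, Lee J R, Raghavendra P and Steurer D 2016 Approximate constraint satisfaction requires large LP relaxations *J. ACM* **63** 34

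[19] Chandrasekaran V, Recht B, Parrilo P A and Willsky A S 2012 The convex geometry of linear inverse problems *Found. Comput. Math.* **12** 805–49

[20] Amelunxen D, Lotz M, McCoy M B and Tropp J A 2014 Living on the edge: phase transitions in convex programs with random data *Inf. Inference* **3** 224–94

[21] Telgarsky M 2016 Benefits of depth in neural networks *Proc. 29th Conf. on Learning Theory*

[22] Dvir Z, Golovnev A and Weinstein O 2019 Static data structure lower bounds imply rigidity *Proc. 51st ACM Symp. on Theory of Computing*
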